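\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1.}}

\begin{document}

\title{Capacity of DNA Storage by Mixing and Ligation\\Under a Sublinear Reaction Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combinatorial DNA storage saves synthesis reactions by attaching a mixture of motifs in each reaction, and pays for this with additional sequencing. We determine the asymptotic limit of this exchange for a fixed motif library when reaction products can be mixed and reused freely. A reaction joins random strands from two mixtures, and the stored strands have a common length $L=B^{o(1)}$, where $B$ is the number of stored bits. They are sampled independently and read through a discrete memoryless channel of capacity $C$. For every budget of $B^{g+o(1)}$ reactions with $0<g<1$, we find the largest number of bits that can be recovered per sequenced motif, and we prove a strong converse. The capacity is zero for $g\le 1/2$. For $g>1/2$, it is $(2-1/g)C$ when $L/\log B\to\infty$, and it is given by an explicit staircase formula when $L$ is proportional to $\log B$. The converse allows any network of reactions and any mixing proportions. The capacity is attained with equal proportions, even if each reaction appends just one motif.
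\end{abstract}

\section{Introduction}
\label{sec:intro}

Writing data into deoxyribonucleic acid (DNA) is far more expensive than reading it back. Several architectures therefore aim to store more information per synthesis reaction, using mixtures of nucleotides~\cite{anavy}, assembly from prefabricated parts~\cite{roquet}, or mixtures of prefabricated \textit{motifs}~\cite{yan,preuss}. In the last approach, a reaction offers $k$ motifs from a library of $n$ to a tube of growing strands. Every strand picks up one of them at random, so the reader needs many strands to learn which $k$ were offered.

Sokolovskii \textit{et al.}~\cite{sok} model this process as the Coupon Collector Channel. They derive its capacity in the absence of interference, approach it with spatially coupled codes, and relate it to the trade-off between writing and reading costs studied in~\cite{heckel,chandak}. They also point out that the information per reaction can grow almost linearly with $n$. Codes for a bounded number of missing motifs are developed in~\cite{sabary,ye}.

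These results leave two questions open. First, they treat the library as given. With a fixed library, a reaction stores at most $\log_2\binom nk$ bits, so $B$ bits take $\Omega(B)$ reactions. Yet the product of one reaction can serve as a motif in another, and a writer can enlarge the library at its own expense. How many reactions are really needed, and what does each saving cost the reader? Second, the results concern one architecture, in which every block grows in a separate tube. The same two operations, mixing and ligation, also allow half-built blocks to be pooled, split and joined in unequal proportions. Can such a network of reactions do better?

Existing capacity results do not settle these questions. Those for unordered pools~\cite{heckel,shomorony,weinberger} assume that each distinct strand is written individually. Those for array-based synthesis~\cite{lenz,moav} count machine cycles shared by many separately controlled strands, which is a different resource. Mathematically, a network of reactions is a sum-product circuit~\cite{poon}, a model that includes hidden Markov models. Redundancy bounds based on the number of parameters, such as those for hidden Markov models in~\cite{hjw}, are quadratic in the number of states. Bounds of this kind become uninformative once the number of reactions exceeds $\sqrt B$, and this is the range in which the trade-off takes place.

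In this work, we answer both questions asymptotically. We assume non-selective ligation, a memoryless read channel, and independently sampled strands of a common length $B^{o(1)}$ (Section~\ref{sec:model}). Theorem~\ref{thm:main} gives the capacity per sequenced motif for every budget of $B^{g+o(1)}$ reactions with $0<g<1$, counting those spent on enlarging the library. For sufficiently long strands, any exponent $g>1/2$ is compatible with a constant reading cost per bit, and we find the best constant. No exponent $g\le1/2$ is. The main part of the proof is the converse (Section~\ref{sse:converse}), which has to cover networks in which one strand can arise in many ways. Section~\ref{sse:cost} uses the theorem to minimise the total cost over all such networks. Section~\ref{sec:codes} shows that the block architecture of~\cite{yan,sok} is optimal once it is run on a suitable library of its own making.

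Several ideas are borrowed. Square-root savings from free additions are classical in algebraic complexity~\cite{paterson}. Our codes use the library splitting and masking of~\cite{sok}. The converse builds on soft covering~\cite{wyner,hanverdu} and on bounding information by the size of a cover~\cite{yangbarron}. Its new ingredient is a way of covering a whole circuit in which every choice that is left uncovered is charged against the capacity of the read.

\section{Storage by Mixing and Ligation}
\label{sec:model}

\subsection{General Principle}

Let $\cM$ be a library of $n$ motifs. A \textit{strand} is a non-empty string over $\cM$, and a \textit{tube} is a probability distribution on strands. The writer starts with $n$ tubes, one for each motif, and has two operations:
\begin{enumerate}
\item A \textit{mixture} is any convex combination of the tubes available so far. Each tube that enters it with positive weight counts as one \textit{transfer}.
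\item A \textit{reaction} takes two mixtures and creates a new tube. This tube is the distribution of the concatenation of two independent strands, one from each mixture.
\end{enumerate}
A \textit{protocol} is a sequence of reactions followed by one last mixture, the \textit{pool}. We require every strand in the pool to have length $L$.

A \textit{read} is obtained by drawing a strand from the pool and passing it through a discrete memoryless channel $W$ from $\cM$ to a finite set $\cY$. Reads are independent. We assume that every output can occur and that $W$ has capacity $C>0$. Logarithms are to base~$2$, and $z^+=\max\{z,0\}$.

A synthesis cycle of~\cite{sok} is a reaction whose first mixture is a single tube and whose second mixture is uniform on $k$ motifs. With
\begin{equation}
W(y|x)=(1-\rho)\mathbf{1}\{y=x\}+\rho/n\,,
\end{equation}
$R$ reads of the corresponding position form the Coupon Collector Channel with interference, $\CC(n,k,R,\rho)$.

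The model makes two idealisations. A tube has enough molecules to be reused any number of times. Ligation is also non-selective, so we do not cover one-pot chemistries in which many distinct overhangs decide which strands are joined. Following~\cite{sok}, we charge the writer per reaction. We count transfers separately in Section~\ref{sse:counting}.

\subsection{Codes and Rates}

A code assigns to each of $2^B$ equally likely messages a protocol with at most $G$ reactions. Both the network and the proportions may depend on the message. The decoder sees $N$ reads and nothing else. The \textit{rate} is $B/(NL)$ bits per sequenced motif.

Throughout, $n$ and $W$ are fixed, $B\to\infty$, and $b=\log B$. The strand length $L=L(B)$ satisfies
\begin{equation}
\label{eq:scaling}
\log L=o(b)\,,\qquad LC/b\to\beta\in(0,\infty]\,.
\end{equation}
A rate $r$ is \textit{achievable with exponent} $g$ if there are codes with $G\le B^{g+o(1)}$, $\liminf B/(NL)\ge r$, and vanishing error probability. We write $\mathcal{C}(g,\beta)$ for the supremum of these rates, taken to be zero if no positive rate is achievable.

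\section{Capacity Under a Reaction Budget}
\label{sec:capacity}

\subsection{The Capacity Formula}

For $1/2<g<1$ and $1<\beta<\infty$, define
\begin{equation}
\label{eq:F}
\begin{aligned}
F(g,\beta)&=m(2g-1)+(\beta-1-mg)^+,\\
m&=\lfloor\beta/g\rfloor-1\,.
\end{aligned}
\end{equation}
Set $F(g,\beta)=0$ if $g\le1/2$ or $\beta\le1$, and let
\begin{equation}
\Phi(g,\beta)=\frac{F(g,\beta)}{\beta}\,,\qquad
\Phi(g,\infty)=\Big(2-\frac1g\Big)^{+}.
\end{equation}
The function $\Phi$ is continuous, including at $\beta=\infty$, and $\Phi(g,\beta)\le\Phi(g,\infty)$.

\begin{theorem}
\label{thm:main}
Under~\eqref{eq:scaling}, for every $0<g<1$,
\begin{equation}
\label{eq:main}
\mathcal{C}(g,\beta)=C\,\Phi(g,\beta)\,.
\end{equation}
More precisely:
\begin{enumerate}
\item If $G\le B^{g+o(1)}$ and $\liminf B/(NL)>C\Phi(g,\beta)$, then the probability of correct decoding tends to zero.
\item Every positive rate below $C\Phi(g,\beta)$ is achievable with $O(LB^g)$ reactions, $O(B/\log B)$ transfers, and vanishing maximal error probability. This holds even if all mixtures have equal proportions and every reaction appends one specified motif to a mixture.
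\end{enumerate}
\end{theorem}

To interpret~\eqref{eq:F}, measure information in units of $b$ bits, so that a read has room for $\beta$ units. The budget pays for about $B^g$ library words and $B^g$ blocks. An address takes up $g$ units, and so does each payload word. Since a block must hold about $B^{1-g}$ bits, a payload word is drawn from a mixture of about $B^{1-g}$ words. This random choice uses up $1-g$ units and leaves $2g-1$ for data. A strand has room for $m$ whole payload words, and the remainder is useful only if it exceeds $1-g$ units. Thus $F$ alternates between slopes one and zero as $\beta$ grows. The theorem states that no protocol improves on this count, even on the flat parts.

For noiseless reads of individually written strands, the capacity at coverage $c$ is $(1-\mathrm{e}^{-c})(1-1/\beta)$ per synthesised bit~\cite{heckel,shomorony}. Per sequenced bit, its supremum over $c$ is $1-1/\beta$. For $\beta>1$, this is the limit of $\Phi(g,\beta)$ as $g\to1$. For $1<\beta\le2g$ the two values are equal, so the reactions are saved at no cost in rate.

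We prove the first part of the theorem next and the second part in Section~\ref{sec:codes}.

\subsection{Derivations}
\label{sse:derivations}

We first need notation for the ways in which a protocol can produce a strand. Delete all reactions that do not contribute to the pool, and renumber the rest. Every remaining tube and mixture contains strands of one length only. Indeed, this is true of the pool, and it passes from a mixture to its constituents and from a product to its two independent parts. The \textit{shape} of the protocol is the list of lengths of the mixtures that enter its reactions. There are at most $(L+1)^{2G}$ shapes.

A \textit{slot} $s=(a,p)$ consists of a mixture $a$ and a position $p$ at which a strand from $a$ could start within $\{1,\ldots,L\}$. An \textit{edge} $e=(s,j)$ consists of a slot and any tube $j$ of the same length as $a$. Its weight $w_e$ is the proportion of $j$ in $a$, which may be zero. There are at most $(2G+1)L$ slots, and each has at most $n'=G+n$ edges.

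A \textit{derivation} starts at the slot $(\text{pool},1)$ and chooses an edge $(s,j)$ at each slot $s$ that it visits. If $j$ is one of the $n$ initial tubes, its motif is written at the position of $s$. Otherwise, $j$ is the product of two mixtures, and the derivation processes the two corresponding slots recursively, left before right. The result is a binary tree with $L$ leaves. We list its edges in the order chosen as $\omega=(e_1,\ldots,e_{2L-1})$ and write $\bx(\omega)$ for its strand.

The set of derivations and the map $\bx(\cdot)$ depend only on the shape. The edges chosen so far determine the next slot. No slot occurs twice in a derivation, because different nodes of the tree occupy different intervals. For a \textit{prefix} $\sigma=(e_1,\ldots,e_t)$, where $0\le t\le 2L-1$, put $w(\sigma)=\prod_{e\in\sigma}w_e$. The distribution of a read is then
\begin{equation}
P(\by)=\sum_\omega w(\omega)\,W^L(\by|\bx(\omega))\,.
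\end{equation}

Fix $\by$ with $P(\by)>0$. Let $\by_s$ be the part of $\by$ in the interval of slot $s$. Let $P_a$ and $P_j$ be the distributions of a noisy read from mixture $a$ and from tube $j$. For $e=(s,j)$ with $s=(a,p)$, define
\begin{equation}
\pi_e=w_e\frac{P_j(\by_s)}{P_a(\by_s)}\,,\qquad i_e=\log\frac{\pi_e}{w_e}\,.
\end{equation}
We put $\pi_e=w_e$ if $P_a(\by_s)=0$, and we use $i_e$ only when $\pi_e>0$. The values $\pi_e$ sum to one at each slot. Write $\pi(\sigma)=\prod_{e\in\sigma}\pi_e$ and $i(\sigma)=\sum_{e\in\sigma}i_e$.

\begin{lemma}
\label{lem:posterior}
The posterior probability of $\omega$ given $\by$ is $\pi(\omega)$. Whenever it is positive,
\begin{equation}
\label{eq:telescope}
i(\omega)=\log\frac{W^L(\by|\bx(\omega))}{P(\by)}\,.
\end{equation}
Moreover, for any set of edges with distinct slots, the posterior probability that all of them occur is at most the product of their values $\pi_e$.
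\end{lemma}

\begin{proof}
Draw one edge at every slot independently according to $\pi$, and follow these edges from the pool. This produces $\omega$ with probability $\pi(\omega)$, and the last claim holds for this distribution. If $\pi(\omega)>0$, induction from the root shows that $P_a(\by_s)>0$ at every visited slot. When $j$ is the product of a reaction, $P_j(\by_s)$ is the product of the denominators at its two child slots. Hence $\prod_{e\in\omega}\pi_e/w_e$ telescopes, giving~\eqref{eq:telescope}. So $\pi$ agrees with the posterior on the support of $\pi$. Both have total mass one, and therefore they are equal.
\end{proof}

\subsection{The Converse}
\label{sse:converse}

Let $q$ be the capacity-achieving output distribution of $W$. It is strictly positive and satisfies $D(W(\cdot|x)\|q)\le C$ for every $x$~\cite[Section 4.5]{gallager}. Put $Q_0=q^{\otimes L}$. The next lemma shows that, after $o(B)$ bits about the protocol have been disclosed, a read typically carries no more information than~\eqref{eq:main} allows.

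\begin{lemma}
\label{lem:cover}
Assume~\eqref{eq:scaling}, $1/2<g<1$, and $G\le B^{g+o(1)}$, and fix $\eta>0$. There is a family $\cQ$ of measures on $\cY^L$, each of mass at most one and pointwise at least $Q_0/2$, such that $\log|\cQ|=o(B)$ and the following holds. For every protocol with at most $G$ reactions, some $Q\in\cQ$ satisfies
\begin{equation}
\label{eq:cover}
P\Big\{\by:\log\frac{P(\by)}{Q(\by)}>\big(C\Phi(g,\beta)+\eta\big)L\Big\}=o(1)\,,
\end{equation}
uniformly over protocols.
\end{lemma}

\begin{proof}
Fix $0<\xi<(1-g)/6$ with $6\xi C/(1-g)<\eta$, and set
\begin{align*}
K_1&=B^{1-\xi}, & \tau_1&=(1-2\xi)b\,,\\
K_2&=B^{1-g-\xi}, & \tau_2&=(1-g-2\xi)b\,.
\end{align*}
Then $2^{\tau_1}/K_1=2^{\tau_2}/K_2=\delta$, where $\delta=B^{-\xi}$. By~\eqref{eq:scaling}, $L\to\infty$ and $L^2\delta\to0$. We take $B$ large enough that $\log L\le\xi b$ and $\log(Ln')\le(g+\xi)b$. All error terms below are uniform in the protocol and in $\by$.

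We first attach an integer $\nu$ to a typical read. We then prove two bounds, one decreasing and one increasing in $\nu$, and use whichever is smaller.

\step{Classifying reads}
Fix $\by$ with $P(\by)>0$, and consider only derivations with $\pi(\omega)>0$. Call an edge \textit{heavy} if $i_e>\tau_2$, and \textit{light} otherwise. The \textit{head} of $\omega$ is its longest prefix $\sigma$ with $i(\sigma)\le\tau_1$; it may be empty. Let $\nu(\omega)$ be the number of heavy edges after the head. Put $\hat\imath_e=i_e$ for light edges and $\hat\imath_e=\log L$ for heavy edges. Call $\omega$ \textit{regular} if
\begin{align}
\log\frac{W^L(\by|\bx(\omega))}{Q_0(\by)}&\le LC+L^{2/3},\label{eq:reg1}\\
\sum_{u>t}\hat\imath_{e_u}&\ge-2\log L\quad(0\le t<2L)\,.\label{eq:reg2}
\end{align}

At any slot, the mean of $2^{-\hat\imath_e}$ under $\pi$ is at most $\sum_ew_e+1/L=1+1/L$. Conditioning on the edges one at a time gives
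\[
\E_\pi\,2^{-\sum_{u>t}\hat\imath_{e_u}}\le(1+1/L)^{2L}<8\,.
\]
By Markov's inequality and a union bound over $t$, \eqref{eq:reg2} fails with posterior probability at most $16/L\le1/4$.

Now let the read be random. Given the strand, the left side of~\eqref{eq:reg1} is a sum of $L$ independent terms with means at most $C$ and bounded variances. Thus~\eqref{eq:reg1} fails with probability $O(L^{-1/3})$. Call $\by$ \textit{typical} if the posterior probability of this failure is at most $1/4$. Atypical reads have probability $O(L^{-1/3})$.

For typical $\by$, regular derivations have posterior mass at least $1/2$, and $\nu(\omega)$ takes at most $2L$ values. We can therefore fix $\nu=\nu(\by)$ such that the set $A$ of regular derivations with $\nu(\omega)=\nu$ satisfies
\begin{equation}
\label{eq:massA}
\pi(A)\ge1/(4L)\,.
\end{equation}

\step{A bound that decreases with $\nu$}
Suppose $\nu\ge1$. Take $\omega\in A$, and let $e_t$ be its first heavy edge after the head. By maximality of the head, $i(e_1,\ldots,e_t)>\tau_1$. Exactly $\nu-1$ heavy edges follow $e_t$, so~\eqref{eq:reg2} gives
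\begin{align*}
i(\omega)&\ge\tau_1+(\nu-1)(\tau_2-\log L)-2\log L\\
&\ge gb+\nu(1-g-3\xi)b-2\log L\,.
\end{align*}
Subtracting~\eqref{eq:telescope} from~\eqref{eq:reg1}, we obtain
\begin{equation}
\label{eq:bound1}
\log\frac{P(\by)}{Q_0(\by)}\le LC-gb-\nu(1-g-3\xi)b+o(L)\,.
\end{equation}

\step{A random summary of the protocol}
For every prefix $\sigma$ and every edge $e$, draw independent Poisson variables $M_\sigma$ and $M_e$ with means $K_1w(\sigma)$ and $K_2w_e$. Here a prefix of length one and its edge are different objects. These variables do not depend on $\by$. Define
\begin{multline}
\label{eq:Q1}
Q_1(\by)=\sum_\omega W^L(\by|\bx(\omega))\\
\times\sum_{\sigma\preceq\omega}\frac{M_\sigma}{K_1}\prod_{e\in\omega\setminus\sigma}\Big(\frac{M_e}{K_2}+\frac1{Ln'}\Big)\,,
\end{multline}
where $\omega$ ranges over all derivations of the shape and $\sigma$ over the prefixes of $\omega$. The measure $Q_1$ is determined by the shape and the Poisson counts.

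The factors in each term are independent. At any slot, the means of the bracketed factors sum to at most $1+1/L$. The weights $w(\sigma)$ of the prefixes of any one length sum to one. Hence
\begin{equation}
\label{eq:mass}
\E\sum_\by Q_1(\by)\le2L(1+1/L)^{2L}\le16L\,.
\end{equation}
The expected sum of all the counts is at most
\begin{equation}
\label{eq:count}
\Lambda=2LK_1+(2G+1)LK_2\le B^{1-\xi+o(1)}.
\end{equation}

\step{A bound that increases with $\nu$}
Fix a typical $\by$ with its $\nu\ge0$ and $A$. For $\omega\in A$, let $\cF(\omega)$ consist of its head, regarded as one object, and the light edges after the head. Then $|\cF(\omega)|\le2L$. Define
\[
X(\omega)=\prod_{f\in\cF(\omega)}\frac{M_f}{\E M_f}\,,\qquad
Z=\sum_{\omega\in A}\pi(\omega)X(\omega)\,.
\]
In~\eqref{eq:Q1}, retain only $\omega\in A$, with $\sigma$ equal to the head. Retain only $M_e/K_2$ on light edges and only $1/(Ln')$ on heavy edges. A heavy edge has $w_e=\pi_e2^{-i_e}\le2^{-\tau_2}$, so its retained factor is at least $w_e2^{\tau_2}/(Ln')$. Since $w(\omega)W^L(\by|\bx(\omega))=P(\by)\pi(\omega)$, it follows that
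\begin{equation}
\label{eq:Q1lower}
Q_1(\by)\ge P(\by)\Big(\frac{2^{\tau_2}}{Ln'}\Big)^{\nu}Z\,.
\end{equation}

We have $\E Z=\pi(A)$. The variance of $M_f/\E M_f$ is $v_f=1/\E M_f$, and therefore
\[
\operatorname{Cov}\big(X(\omega),X(\omega')\big)
=\sum_{\emptyset\ne S\subseteq\cF(\omega)\cap\cF(\omega')}\ \prod_{f\in S}v_f\,.
\]
Write $\pi_f=\pi(\sigma)$ when $f$ is a prefix $\sigma$. Fix $\omega$ and $S\subseteq\cF(\omega)$. If $S\subseteq\cF(\omega')$, then $\omega'$ contains every edge that appears in an object of $S$. These are distinct edges of $\omega$, so their slots are distinct. By Lemma~\ref{lem:posterior}, such $\omega'$ have total posterior mass at most $\prod_{f\in S}\pi_f$.

For the head, $\pi_fv_f=2^{i(\sigma)}/K_1\le\delta$. For a light edge, $\pi_fv_f=2^{i_e}/K_2\le\delta$. Summing first over $\omega'$ and then over $S$, we get
\begin{align*}
\operatorname{Var}Z&\le\sum_{\omega\in A}\pi(\omega)\Big[\prod_{f\in\cF(\omega)}(1+\pi_fv_f)-1\Big]\\
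&\le\pi(A)\big[(1+\delta)^{2L}-1\big]\le4L\delta\,\pi(A)\,.
\end{align*}
By Chebyshev's inequality and~\eqref{eq:massA}, $Z\ge\pi(A)/2\ge1/(8L)$ except with probability at most $64L^2\delta$. Outside this event, \eqref{eq:Q1lower} gives
\begin{equation}
\label{eq:bound2}
\log\frac{P(\by)}{Q_1(\by)}\le\nu(2g-1+3\xi)b+\log(8L)\,.
\end{equation}

\step{Choosing the family}
Three applications of Markov's inequality, each with failure probability at most $1/4$, give a realisation of the counts for which
\begin{itemize}
\item the mass of $Q_1$ is at most $64L$;
\item the sum of the counts is at most $4\Lambda$;
\item the typical $\by$ that violate~\eqref{eq:bound2} have $P$-probability at most $256L^2\delta=o(1)$.
\end{itemize}
Take $Q=Q_0/2+Q_1/(128L)$. Let $\cQ$ contain all measures of this form, for all shapes and all counts with the first two properties. A shape has at most $(2G+1)Ln'+2L(n')^{2L}=2^{O(Lb)}$ edges and prefixes, and the counts are specified by listing at most $4\Lambda$ of them with repetition. By~\eqref{eq:count},
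\[
\log|\cQ|\le2G\log(L+1)+O(\Lambda Lb)=o(B)\,.
\]

\step{Combining the bounds}
Consider a typical $\by$ that satisfies~\eqref{eq:bound2}. If $\nu=0$, then~\eqref{eq:bound2} gives $\log(P(\by)/Q(\by))\le o(L)$. If $\nu b>2LC/(1-g)$, then~\eqref{eq:bound1} gives the same conclusion, since $3\xi<(1-g)/2$. In the remaining case, with $\beta'=LC/b$, the two bounds give
\begin{multline}
\label{eq:combined}
\log\frac{P(\by)}{Q(\by)}\le b\min\{\nu(2g-1),\ \beta'-g-\nu(1-g)\}\\
+\frac{6\xi C}{1-g}L+o(L)\,.
\end{multline}
The minimum is at most $F(g,\beta')$. If $\beta'\le1$, its second entry is at most zero. Otherwise, let $m=\lfloor\beta'/g\rfloor-1$. For $\nu\le m$, the first entry is at most $m(2g-1)$. For $\nu\ge m+1$, the second entry is at most
\[
\beta'-g-(m+1)(1-g)=m(2g-1)+\beta'-1-mg\,.
\]
Finally, $bF(g,\beta')=LC\Phi(g,\beta')$ and $\beta'\to\beta$. Our choice of $\xi$ now yields~\eqref{eq:cover}.
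\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $g>1/2$ and write $\Phi=\Phi(g,\beta)$. Choose $\eta>0$ such that $B/(NL)\ge C\Phi+3\eta$ for large $B$. For message $\mu$, let $P_\mu$ be its read distribution, $Q_\mu$ the measure from Lemma~\ref{lem:cover}, and $\mathcal{D}_\mu$ its decoding region.

Every read satisfies $\log(P_\mu/Q_\mu)\le c_WL$, where $c_W=1-\log\min_yq(y)$. By Markov's inequality, with probability $1-o(1)$ at most $\eta N/c_W$ reads fall in the exceptional set of~\eqref{eq:cover}. The sum of the $N$ log-ratios is then at most $\theta=(C\Phi+2\eta)NL$. The probability of correct decoding is therefore at most
\[
o(1)+2^{\theta-B}\sum_\mu Q_\mu^{\otimes N}(\mathcal{D}_\mu)\le o(1)+2^{\theta-B}|\cQ|\,,
\]
because the decoding regions are disjoint. This tends to zero, since $B-\theta=\Omega(B)$ and $\log|\cQ|=o(B)$.

If $g\le1/2$, the budget also satisfies the hypothesis for every $g'\in(1/2,1)$. The claim follows because $\Phi(g',\beta)\le2-1/g'\to0$ as $g'\downarrow1/2$.
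\end{proof}

\subsection{Smaller Budgets and the Number of Transfers}
\label{sse:counting}

With real-valued proportions, even a small protocol can encode many bits. A standard rounding argument shows how costly they are to read.

\begin{proposition}
\label{prop:counting}
If a code has error probability at most $1/2$ and each protocol uses at most $T$ transfers, then
\begin{equation}
\label{eq:counting}
B\le2+T\log\big(1+8LNT(2G+1)(G+n)\big)\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $H=8LNT$. Round the proportions in each mixture to multiples of $1/H$, preserving their sum and without enlarging their support. This can be done with a change of at most $T/H$ in total variation. The $N$ reads involve fewer than $2LN$ choices from mixtures, so by coupling these choices their joint distribution changes by at most $1/4$. The rounded code thus succeeds with probability at least $1/4$ and must contain at least $2^{B-2}$ distinct protocols. Each is specified by at most $T$ triples consisting of a mixture, a tube and a weight. There are at most $(2G+1)(G+n)H$ such triples.
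\end{proof}

We may always take $T\le(2G+1)(G+n)$. Under~\eqref{eq:scaling}, an exponent $g<1/2$ therefore forces $\log N\ge B^{1-2g-o(1)}$. Also, if $G$ and $N$ are polynomial in $B$, then $T=\Omega(B/\log B)$. Transfers thus admit only a logarithmic saving, and the codes of Theorem~\ref{thm:main} use the optimal order of them.

\subsection{Read-Write Cost Trade-Off}
\label{sse:cost}

As in~\cite{heckel,sok}, we can combine the two costs. Suppose that a reaction costs $\lambda$ times as much as sequencing one motif. In units of the latter, the total cost per bit is $(\lambda G+NL)/B$. For the fixed-library scheme of~\cite{sok}, it grows at least linearly with $\lambda$. With reuse of products, it can remain bounded as $\lambda$ grows, provided that the archive is large enough.

\begin{corollary}
Assume~\eqref{eq:scaling} with $\beta>1$, and let $\lambda=B^{\gamma+o(1)}$ with $0<\gamma<1$. Over all code sequences with vanishing error probability,
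\begin{equation}
\inf\ \limsup_{B\to\infty}\frac{\lambda G+NL}{B}=\frac1{C\,\Phi(1-\gamma,\beta)}\,,
\end{equation}
where $1/0=\infty$. This is finite exactly when $\gamma<1/2$.
\end{corollary}

\begin{proof}
A bounded cost implies $G\le B^{1-\gamma+o(1)}$, so the first part of Theorem~\ref{thm:main} gives the lower bound. For $\gamma<1/2$, use the second part with $1/2<g<1-\gamma$. Then $\lambda G=o(B)$, and we let $g\uparrow1-\gamma$.
\end{proof}

\section{Codes That Achieve the Capacity}
\label{sec:codes}

We now prove the second part of Theorem~\ref{thm:main}. Let $1/2<g<1$, $\beta>1$, and $0<r<C\Phi(g,\beta)$. By continuity, there are $C_0<C$ and $\zeta>0$ such that
\begin{equation}
\label{eq:slack}
r<(1-2\zeta)r_0\,,\qquad r_0=C_0\,\Phi(g,\beta C_0/C)\,.
\end{equation}
We describe one data layout and two ways to synthesise it.

\subsection{Data Layout}

Set
\[
N=\lfloor B/(rL)\rfloor,\quad h=\lceil gb\rceil,\quad D=2^h,\quad \ell=\lceil h/C_0\rceil\,.
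\]
Let $k=2^\kappa$ be the smallest power of two with $Dk\ge2N/\zeta$. Then $Dk=O(N)$ and $\kappa=(1-g)b+o(b)$.

Write $L=(m+1)\ell+\ell'$ with $0\le\ell'<\ell$. A strand consists of segments $0,\ldots,m$ of length $\ell$ and a segment $m+1$ of length $\ell'$. Put $h_t=h$ for $t\le m$ and $h_{m+1}=\lfloor C_0\ell'\rfloor\le h$. With $d=\lceil\sqrt b\rceil$, define
\[
c_t=\big\lfloor(h_t-\kappa)^+/d\big\rfloor\,,\qquad c=\sum_{t=1}^{m+1}c_t\,.
\]
If $c_{m+1}=0$, the last segment is a fixed filler, which the decoder ignores. Every other segment $t$ holds a \textit{word} from an inner code for $W$ with $2^{h_t}$ codewords, indexed by $h_t$-bit \textit{labels}. The full segments share one code. These codes have rate at most $C_0$ and length tending to infinity. By the channel coding theorem~\cite{gallager}, we can take their maximal error probability to be $o(1)$.

A \textit{cell} is a triple $(t,u,j)$, where $t\ge1$ is a segment other than the filler, $u\in\{0,1\}^h$ is a \textit{context}, and $j\in\{0,1\}^\kappa$. It holds $c_t$ symbols of an outer code with $d$-bit symbols and length $n_0=Dkc$. Pad its contents with zeros to a string $z(t,u,j)$ of $h_t-\kappa$ bits. The combinatorial symbol for segment $t$ and context $u$ is the set of $k$ labels
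\begin{equation}
\mathcal{S}(t,u)=\big\{(j,z(t,u,j)):j\in\{0,1\}^\kappa\big\}\,.
\end{equation}
This is the library splitting of~\cite{sok}, with one word chosen from each of $k$ groups.

To count the data bits in a strand, put $\beta''=gL/\ell$. Then $\beta''\to\beta C_0/C$ and $m=\lfloor\beta''/g\rfloor-1$. For $1\le t\le m$ we have $c_td=(2g-1)b+o(b)$, and $c_{m+1}d=(\beta''-1-mg)^+b+o(b)$. Since $m+1=O(L/b)$,
\begin{equation}
\label{eq:payload}
cd=F(g,\beta'')\,b+o(L)=(r_0+o(1))L\,.
\end{equation}

Choose the outer code greedily so that any two codewords agree in fewer than $n_1=\lceil(1-2\zeta)Nc\rceil$ positions. Each chosen codeword excludes at most $2^{n_0}2^{d(n_0-n_1)}$ strings, so we obtain at least $2^{dn_1-n_0}$ codewords. As $n_0=O(Nc)$ and $d\to\infty$, \eqref{eq:slack} and~\eqref{eq:payload} give $dn_1-n_0\ge B+1$ for large $B$. We start with $2^{B+1}$ codewords and will keep half of them.

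\subsection{Synthesis in Blocks}

First, assemble each inner codeword, and the filler if there is one, in its own tube. This takes at most $2D\ell$ reactions and creates the enlarged library. Next, for each $u\in\{0,1\}^h$, start from the word with label $u$ as an address. For $t=1,\ldots,m+1$, ligate the equal mixture of the words in $\mathcal{S}(t,u)$, or the filler. Pool the $D$ blocks in equal proportions.

This is the architecture of~\cite{yan,sok}, with words in place of motifs. The context of every segment is the address. In each data segment, a read \textit{covers} one cell, which is uniform among $Dk$ possibilities. Two reads therefore cover the same cell of that segment with probability $1/(Dk)$. The protocol uses at most $3DL=O(LB^g)$ reactions, and the number of transfers is at most
\begin{equation}
\label{eq:transfers}
(m+1)Dk+O(DL)=O(NL/b)=O(B/\log B)\,.
\end{equation}

\subsection{Synthesis One Motif at a Time}

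We can avoid ligating long words by using the label of segment $t-1$ as the context of segment $t$. To balance the contexts, add a mask modulo two to each $z(t,u,j)$. For now, let the masks be independent and uniform. We fix them below, as part of the code.

The segments are synthesised in reverse order. Let $\mathsf{T}(m+1,v)$ be a tube containing the last-segment word with label $v$. For $t=m,\ldots,0$ and each label $u$, mix the tubes $\mathsf{T}(t+1,v)$ with $v\in\mathcal{S}(t+1,u)$ in equal proportions. Append the word with label $u$, one motif at a time, to obtain $\mathsf{T}(t,u)$. If the last segment is a filler, it takes the place of the mixture at $t=m$. The pool is the equal mixture of the tubes $\mathsf{T}(0,u)$. This takes at most $DL$ reactions, and~\eqref{eq:transfers} again bounds the transfers.

In a sampled strand, the label $U_0$ is uniform, and $U_t$ is uniform on $\mathcal{S}(t,U_{t-1})$ given the preceding labels. Let $p_t$ be the probability, averaged over the masks, that two reads have the same $U_t$. Then $p_0=1/D$. The masks of segment $t$ are independent of the two contexts. For $1\le t\le m$, equal contexts lead to equal labels with probability $1/k$, and unequal contexts do so with probability $1/D$. By induction,
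\[
p_t\le p_{t-1}/k+1/D\le2/D\,.
\]
Thus two reads cover the same cell of data segment $t$ with probability $p_{t-1}/k\le2/(Dk)$.

\subsection{Decoding}

The rest of the proof applies to both protocols. Let $V\le Nc$ be the number of distinct outer-code positions covered by the $N$ reads. Counting pairs of reads that cover the same cell gives
\[
\E[Nc-V]\le c\binom N2\frac2{Dk}\le\frac{\zeta Nc}2\,.
\]
Fix masks for which this holds on average over the $2^{B+1}$ codewords. At least $2^B$ codewords then satisfy $\E V\ge(1-\zeta)Nc$, and we use these as the messages.

The decoder applies the inner decoders to each read. From each data segment and its context, it obtains a cell and, after removing any mask, $c_t$ symbols. It enters them in a table, overwriting earlier entries. It then outputs a codeword that agrees with the most table entries.

Let $V'$ be the number of entered symbols, counted with repetition, that come from a wrongly decoded word or context. Then $\E V'=o(Nc)$. Each such symbol can deprive one position of its correct value and can overwrite one other position. The final table therefore has at least $V-2V'$ correct entries and at most $V'$ wrong ones. A competing codeword agrees with at most $n_1-1+V'$ entries, so decoding succeeds if $V-3V'\ge n_1$.

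For every retained message, $\E[V-3V']\ge(1-\zeta-o(1))Nc$. The reads are independent, and changing one of them, including its noise, changes $V-3V'$ by at most $4c$. By the bounded differences inequality~\cite{mcdiarmid}, $V-3V'$ falls $z$ or more below its mean with probability at most $\exp(-z^2/(8Nc^2))$. The error probability is thus $\exp(-\Omega(N))$ for every message. Since $B/(NL)\ge r$, this completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Numerical Results}
\label{sec:results}

\begin{table}[t]
\centering
\caption{The fraction $\Phi(g,\beta)$ of the read channel's capacity that is available with $B^{g+o(1)}$ reactions}
\label{tab:phi}
\begin{tabular}{lcccc}
\toprule
 & $\beta=1.5$ & $\beta=2$ & $\beta=4$ & $\beta=\infty$\\
\midrule
$g=0.6$  & 0.133 & 0.200 & 0.250 & 0.333\\
$g=0.75$ & 0.333 & 0.375 & 0.500 & 0.667\\
$g=0.9$  & 0.333 & 0.450 & 0.675 & 0.889\\
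$g\to1$  & 0.333 & 0.500 & 0.750 & 1.000\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:phi} evaluates the capacity formula. For long strands, reducing the budget from nearly linear to $B^{3/4+o(1)}$ reactions raises the sequencing cost by one half. For $\beta=1.5$, the same reduction leaves it unchanged.

The effect is also visible at finite size. Take $n=8$ and $L=10$, as in~\cite{sok}, with no interference. Use five motifs for the address and five for one payload word. Building all $8^5$ words takes $8^2+8^3+8^5$ reactions, and the $8^5$ blocks take one reaction each, for a total of $66{,}112$. With $k=2^{10}$, there are $2^{25}$ cells of five bits, each needing one transfer. On average, $2^{25}$ reads reveal a fraction of about $1-\mathrm{e}^{-1}$ of these cells. For uniform cell contents, the mutual information is about $1.06\times10^8$ bits. This amounts to $1{,}600$ bits per reaction and $0.32$ bits per sequenced motif.

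For comparison, the code of~\cite{sok} stores $3.92$ bits per payload cycle with six reads, or $0.65$ bits per sequenced payload motif. Our figures are information values in the idealised model, and they presuppose equipment that can handle tens of thousands of tubes.

\section{Conclusion}
\label{sec:conclusion}

We have determined the asymptotic trade-off between reactions and sequencing for DNA storage by mixing and non-selective ligation, with independent memoryless reads of equal-length strands of length $B^{o(1)}$. For $\beta>1$, a constant reading cost per bit is possible exactly when the reaction exponent exceeds $1/2$. Blocks built from an enlarged library attain the best constant, and so does synthesis one motif at a time with intermediate pooling. Deeper networks and unequal proportions cannot improve it. Accounting for selective ligation and for the finite number of molecules in a tube remains open.

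\end{document}
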